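# Sharp Limits on Semiparametric Estimation from a Pilot When Scores Lie in a Reproducing Kernel Hilbert Space

Claude

*Autonomous unpublished manuscript*

## Abstract

A preliminary estimator in a semiparametric model is usually required to have error below $n^{-1/4}$. We determine what can be achieved without this requirement when the scores lie in a reproducing kernel Hilbert space (RKHS). We consider likelihood models on convex parameter sets. The log-density and its first three derivatives are bounded, the score operator is bounded into the RKHS, and the efficient information is bounded below. Given an independent pilot estimate with error at most $\delta\in[n^{-1/2},1]$, the minimax error for a scalar parameter in the least favorable such model has exact order
$$n^{-1/2}+\min\{\delta^2,\varepsilon_n(\delta)\}+\delta^3,$$
where $\varepsilon_n(\delta)$ is explicit in the kernel's eigenvalues. This holds for every continuous kernel of infinite rank on a compact space.

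For any $\omega_n\to\infty$, we also construct one identifiable model with quadratic natural parameter and continuous, positive efficient information. Its density is estimable at rate $\omega_nn^{-1/2}$ and its full parameter at rate $\omega_nn^{-1/4}$. Nevertheless, every estimator of the scalar parameter fails to be root-$n$ consistent outside a meagre set.

**Key Words:** Semiparametric model, efficient information, reproducing kernel Hilbert space, minimax lower bound

## 1. Introduction

Consider $n$ i.i.d. observations from a model with a parameter of interest $\theta\in\mathbb R$ and a nuisance parameter $\eta$ in a Hilbert space $\mathcal H$. Write $m(z,\theta,\eta)$ for the log-density and $B_{\theta,\eta}$ for its derivative in $\eta$. The efficient score is the residual of $\partial_\theta m$ after projection onto the closure of the range of $B_{\theta,\eta}$. Its variance is the efficient information (van der Vaart (2000), Chapter 25).

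Imaizumi (n.d.) proposes to compute this projection by representing $B_{\theta,\eta}$ with a reproducing kernel. The attraction is that the preliminary estimator of $\eta$, which we call the *pilot*, may be arbitrary. Two conditions limit the theory. The pilot must converge at a rate $n^{-c_1}$, where $c_1>1/4$ when the Taylor remainder is quadratic. Also, $B^*_{\theta,\eta}B_{\theta,\eta}$ must be continuously invertible. The kernel operators in question are compact, so the second condition forces the space of nuisance directions to be finite dimensional.

We ask how far these conditions can be relaxed for smooth likelihoods with scores in an RKHS and information bounded below. Invertibility can be removed by a routine regularization. The rate condition is more delicate. For a Gaussian kernel the density can be estimated at an almost parametric rate, and one might expect any reasonable pilot to suffice. We obtain three answers.

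1. **A guarantee of the root-$n$ rate requires a pilot error of order $n^{-1/4}$ for every kernel of infinite rank**, however fast its eigenvalues decay.
2. **With a slower pilot, the familiar error $\delta^2$ can be improved.** A bias of order $\delta^3$ is attainable, at the cost of a density estimation error, without any second-order influence function. For the Gaussian kernel on an interval, $\delta=n^{-1/6}$ gives the exact order $\sqrt{\log n/(n\log\log n)}$.
3. **The improvement stops at $\delta^3$**, even when the natural parameter is a polynomial.

Theorem 1 gives the exact worst-case rate behind these statements. Theorem 2 shows that both obstructions occur in fixed models, at fixed parameter values, with a pilot computed from the data.

Section 2 sets out the models and treats fast pilots. Section 3 gives the constructions, the main theorems and a comparison with earlier work. Section 4 evaluates the rate for two families of kernels, and Section 5 concludes. The proofs are in the appendix.

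## 2. Preliminary

### 2.1 Kernel and notation

Let $\mathcal Z$ be a compact metric space with a Borel probability measure $\mu$. Write $Pf=\int f\,dP$, and let $\mathbb P_n$ be the empirical measure. The norm $\|\cdot\|_2$, the distance $\operatorname{dist}$ and the standard deviation $\operatorname{sd}$ refer to $L_2(\mu)$. The Euclidean norm is $|\cdot|$, and $\operatorname{TV}(P,P')=\sup_A|P(A)-P'(A)|$.

Let $k$ be a continuous positive semi-definite kernel, scaled so that $k(z,z)\le1$. Its RKHS $\mathcal H_k$ then satisfies $\|f\|_\infty\le\|f\|_k$. Throughout, $k$ has *infinite rank*: the image of $\mathcal H_k$ in $L_2(\mu)$ is infinite dimensional.

The map $f\mapsto f-\mu f$ from $\mathcal H_k$ to $L_2(\mu)$ is Hilbert–Schmidt. Its singular value decomposition gives numbers $1\ge\lambda_1\ge\lambda_2\ge\dots>0$ and functions $\varphi_i\in\mathcal H_k$. The $\varphi_i$ are uncorrelated with unit variance under $\mu$, and the functions $h_i=\sqrt{\lambda_i}\varphi_i$ are orthonormal in $\mathcal H_k$. Put $\Phi_N=(\varphi_1,\dots,\varphi_N)$ and $V_N=\operatorname{span}\{1,\varphi_1,\dots,\varphi_N\}$. Then
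$$\operatorname{dist}(f,V_N)\le\sqrt{\lambda_{N+1}}\,\|f\|_k. \tag{1}$$
Balancing variance and squared bias over an RKHS ball of radius $\delta$ leads to
$$\varepsilon_n(\delta)=\min_{N\ge0}\Big(\frac Nn+\delta^2\lambda_{N+1}\Big)^{1/2}. \tag{2}$$

### 2.2 Semiparametric model

For bounded $f$, let $P_f$ have $\mu$-density $p_f=e^f/\mu e^f$. A *model* consists of a convex set $\mathcal X\subset\mathbb R\times\mathcal H$, with $\mathcal H$ a separable Hilbert space, and a $C^3$ map $F$ from a neighborhood of $\mathcal X$ into $C(\mathcal Z)$. We call $F$ the natural parameter. For $x=(\theta,\eta)$, write $P_x=P_{F(x)}$, $p_x=p_{F(x)}$ and $m(\cdot,x)=\log p_x$.

The score in the direction $v=(v_\theta,v_\eta)$ and the efficient information are
$$A_xv=DF(x)v-P_x\{DF(x)v\},\qquad I(x)=\inf_{v:\,v_\theta=1}P_x(A_xv)^2.$$
Thus $B_{\theta,\eta}f=A_x(0,f)$. The following conditions are imposed at every $x\in\mathcal X$.

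**Assumption 1.** *$\|F(x)\|_\infty\le L$, and $\operatorname{sd}(D^rF(x)[v_1,\dots,v_r])\le L\prod_i\|v_i\|$ for $r=2,3$.*

**Assumption 2.** *$DF(x)v\in\mathcal H_k$ and $\|DF(x)v\|_k\le L\|v\|$.*

**Assumption 3.** *$I(x)\ge1/L$.*

Let $\mathcal C(L)$ be the class of models that satisfy all three. No closed range condition or least favorable direction is assumed.

We treat the pilot $\tilde x=(\tilde\theta,\tilde\eta)\in\mathcal X$ as fixed, as one does after conditioning on an independent sample. Following the formulation of Balakrishnan *et al.* (2023), and then taking the worst model, define
$$\mathfrak R_n(\delta)=\sup_{(\mathcal X,F)\in\mathcal C(L)}\ \sup_{\tilde x\in\mathcal X}\ \inf_{\hat\theta}\ \sup_{x\in\mathcal X:\ \|x-\tilde x\|\le\delta}E_x|\hat\theta-\theta|.$$
The estimator may depend on the model, on $\tilde x$ and on $\delta$.

### 2.3 Efficient estimation with a fast pilot

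Put $\mathbf e=(1,0)$. When $I(x)>0$, the efficient influence function $\psi_x$ is the minimum-norm solution in $L_2(P_x)$ of $A_x^*\psi=\mathbf e$. It satisfies $P_x\psi_x=0$ and $P_x\psi_x^2=1/I(x)$.

**Proposition 1.** *Suppose that Assumptions 1 and 2 hold and $I(x_0)>0$. Let $\tilde x\in\mathcal X$ be independent of the sample, with $\|\tilde x-x_0\|=o_P(n^{-1/4})$. Set $\psi_n=A_{\tilde x}(A_{\tilde x}^*A_{\tilde x}+n^{-1/2})^{-1}\mathbf e$. Then, under $P_{x_0}$,*
$$\tilde\theta+\mathbb P_n\psi_n=\theta_0+\mathbb P_n\psi_{x_0}+o_P(n^{-1/2}).$$

Regularizations of this kind are well known (Chernozhukov *et al.* (2018), Hirshberg and Wager (2021)). We include the proposition as the benchmark for what follows.

## 3. Main results

### 3.1 An estimator with cubic bias

A one-step estimator linearizes the model at the pilot, which costs $\delta^2$. To compare two parameter values, one can instead linearize halfway between them. The quadratic terms then cancel.

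**Lemma 1.** *There is a constant $C$, depending only on $L$, such that for every model in $\mathcal C(L)$ and all $x,x'\in\mathcal X$,*
$$|\theta-\theta'|\le C\big(\|p_x-p_{x'}\|_2+\|x-x'\|^3\big).$$

The midpoint enters only the proof, so it need not be estimated. It is enough to fit the density well while staying near the pilot. For $\mathcal Y\subset\mathcal X$, let $\hat x=(\hat\theta,\hat\eta)\in\mathcal Y$ satisfy
$$|(\mathbb P_n-P_{\hat x})\Phi_N|\le\inf_{x\in\mathcal Y}|(\mathbb P_n-P_x)\Phi_N|+n^{-1/2}. \tag{3}$$
Taking the first such point in a countable dense subset makes $\hat x$ measurable. For Theorem 1, $\mathcal Y$ is the $\delta$-ball about $\tilde x$ in $\mathcal X$, and $N$ attains (2).

### 3.2 A quadratic form hidden by a quadratic map

For $y\in\mathbb R^{2d}$, put
$$q(y)=\sum_{i\le d}y_i^2-\sum_{i>d}y_i^2.$$
The main lower bound uses a quadratic map whose derivative dominates that of $q$ everywhere. This keeps the information bounded below. At the same time, the data cannot distinguish $q=1$ from $q=-1$, even at a signal size of order $\sqrt{N/n}$ in dimension $N$.

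**Lemma 2.** *There is an absolute constant $c_0>0$ with the following property. Let $d,n\ge1$ and $N=300d$, and let $\phi$ be a vector of $N$ distinct functions among the $\varphi_i$. Suppose that $f\in C(\mathcal Z)$ and $t>0$ satisfy*
$$nt^2\le c_0N,\qquad \|f+\langle a,\phi\rangle\|_\infty\le4\quad\text{for all }|a|\le3t.$$
*Then there are a symmetric bilinear map $Q:\mathbb R^{2d}\times\mathbb R^{2d}\to\mathbb R^N$ and finitely supported probability measures $\pi_\pm$ on $\{|y|=1,\ q(y)=\pm1\}$ such that*
$$\tfrac14|y||v|\le|Q(y,v)|\le3|y||v|\quad\text{for all }y,v, \tag{4}$$
*and the mixtures $\bar P_\pm=\int P^n_{f+t\langle Q(y,y),\phi\rangle}\,d\pi_\pm(y)$ satisfy $\operatorname{TV}(\bar P_+,\bar P_-)\le1/20$.*

The proof uses no Gaussian approximation of the sample and no uniform bound on the eigenfunctions. This is why the results below cover every kernel in Section 2.1.

### 3.3 Exact rate and fixed models

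**Theorem 1.** *Let $L\ge2000/\lambda_2$. For all $n\ge1$ and $n^{-1/2}\le\delta\le1$,*
$$\mathfrak R_n(\delta)\asymp n^{-1/2}+\min\{\delta^2,\varepsilon_n(\delta)\}+\delta^3.$$
*The upper constant depends only on $L$, and the lower constant is absolute. The lower bound already holds among identifiable models in which $F$ is a polynomial of degree at most three.*

Since all $\lambda_i$ are positive, $\sqrt n\,\varepsilon_n(\delta_n)\to\infty$ whenever $\sqrt n\,\delta_n\to\infty$. Theorem 1 therefore gives
$$\mathfrak R_n(\delta_n)=O(n^{-1/2})\quad\text{if and only if}\quad\delta_n=O(n^{-1/4}).$$

The least favorable model in Theorem 1 may depend on $n$ and $\delta$, and the pilot is supplied from outside. The next result has neither feature.

**Theorem 2.** *Let $0<c\le1/4$, put $\alpha=\min\{1/2,3c\}$, and let $\omega_n\to\infty$. There is a model in $\mathcal C(2000/\lambda_2)$ with $\mathcal H=\ell_2$ and compact $\mathcal X$ that has the following properties.*

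*(a) $F$ is a continuous polynomial into $\mathcal H_k$, of degree two if $c>1/6$ and of degree three otherwise. The model is identifiable, every $A_x$ is injective, and $I$ is continuous.*

*(b) There are estimators $\hat x_n=(\hat\theta_n,\hat\eta_n)$, based on the sample alone, such that uniformly in $x\in\mathcal X$,*
$$E_x\|p_{\hat x_n}-p_x\|_2=O(\omega_nn^{-1/2}),\quad E_x\|\hat x_n-x\|=O(\omega_nn^{-c}),\quad E_x|\hat\theta_n-\theta|=O(\omega_nn^{-\alpha}).$$

*(c) For every estimator sequence $\check\theta_n$, the set of $x$ at which $n^\alpha(\check\theta_n-\theta)$ is tight under $P_x$ is meagre in $\mathcal X$.*

By Baire's theorem, the points of failure in (c) are dense. At $c=1/4$, Theorem 2 complements Proposition 1. An independent pilot with error $o_P(n^{-1/4})$ gives efficiency. Losing an arbitrarily slowly diverging factor can rule out root-$n$ consistency, even when the density is estimable at an almost parametric rate.

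Assumption 3 is needed throughout the parameter set, and not only at the true value. Consider
$$F(\theta,y)=(\theta-y_1^2+y_2^2)h_1+(y_1^2+y_2^2)h_2.$$
The points $(\delta^2,\delta,0)$ and $(-\delta^2,0,\delta)$ give the same law, and the information at both stays bounded below as $\delta\to0$. The information vanishes at their midpoint, and the conclusion of Lemma 1 fails.

### 3.4 Relation with existing results

Imaizumi (n.d.) treats general criterion functions and a particular integral form of the score operator. We treat likelihoods and keep the property that scores are bounded into $\mathcal H_k$, up to centering. Our examples do not satisfy all of his assumptions. They limit the possible extensions of his theorem.

Balakrishnan *et al.* (2023) prove that the second-order remainder is unavoidable for three functionals when only the pilot's accuracy is known. Gu *et al.* (2026) and Gu (2026) refine this picture for the partially linear model by separating approximation error from stochastic error. Higher-order remainders are available when higher-order influence functions or orthogonal moments can be constructed (Robins *et al.* (2008), Mackey *et al.* (2018)). Theorem 1 assumes no such construction. It identifies when the kernel structure improves on $\delta^2$, and shows that the universal gain is at most one power of $\delta$.

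Ritov and Bickel (1990) show that positive information need not give any polynomial rate. Birgé and Massart (1995) show that root-$n$ estimation fails in classes of low smoothness. In those examples the density is itself hard to estimate. The lower bounds of Nemirovski (2000) and Koltchinskii and Zhilova (2021) exploit the limited smoothness of a functional of a Gaussian mean. In Theorem 2 the density is almost parametrically estimable, the target is a coordinate, and the natural parameter can be quadratic. We know of no earlier example with these properties. Graham and Rotnitzky (2026) establish failures of locally uniform inference in ill-posed problems where pointwise root-$n$ estimation remains possible. Theorem 2(c) concerns pointwise estimation itself.

Several tools are borrowed. The midpoint identity gives the short proof of Wang's (1980) theorem on quadratic maps with invertible Jacobian; see Bass *et al.* (1982). Inequality (4) is a restricted isometry property as in Candès and Plan (2011). The second moment calculation in Lemma 2 is the high-temperature calculation for the Sherrington–Kirkpatrick model (Aizenman *et al.* (1987)). Mondelli and Montanari (2019) use a related argument in phase retrieval. Our elementary example for the $\delta^3$ term belongs to the familiar class of nearly unidentified models; see Yang and Wu (2026).

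## 4. Examples

In this section $\delta=n^{-c}$, with $0<c\le1/2$.

### 4.1 Polynomially decaying eigenvalues

Suppose that $\lambda_i\asymp i^{-2\beta}$ with $\beta>1/2$, as for Sobolev kernels. The minimum in (2) has the order of its value at $N\asymp(n\delta^2)^{1/(2\beta+1)}$. Hence $\varepsilon_n(\delta)\asymp n^{-(\beta+c)/(2\beta+1)}$, and there are four regimes.

| Pilot exponent | Order of $\mathfrak R_n(n^{-c})$ |
|---|---|
| $c\ge\frac14$ | $n^{-1/2}$ |
| $\frac{\beta}{4\beta+1}\le c\le\frac14$ | $n^{-2c}$ |
| $\frac{\beta}{6\beta+2}\le c\le\frac{\beta}{4\beta+1}$ | $n^{-(\beta+c)/(2\beta+1)}$ |
| $c\le\frac{\beta}{6\beta+2}$ | $n^{-3c}$ |

The one-step bound $n^{-1/2}+\delta^2$ is thus optimal exactly when $c\ge\beta/(4\beta+1)$.

### 4.2 Gaussian kernel

For the Gaussian kernel on an interval with uniform $\mu$, the eigenvalues satisfy $\log(1/\lambda_i)\asymp i\log i$ (Widom (1964)). Centering preserves this order by interlacing. For $c<1/2$, the balance in (2) occurs at $N\asymp\log n/\log\log n$.

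| Pilot exponent | Order of $\mathfrak R_n(n^{-c})$ |
|---|---|
| $c\ge\frac14$ | $n^{-1/2}$ |
| $\frac16\le c<\frac14$ | $\sqrt{\log n/(n\log\log n)}$ |
| $c<\frac16$ | $n^{-3c}$ |

The threshold for the root-$n$ rate is $1/4$, while the threshold for that rate up to logarithms is $1/6$.

## 5. Conclusion

Under Assumptions 1–3, a pilot with error $o_P(n^{-1/4})$ gives efficiency without invertibility of the information operator. No decay of the kernel's positive eigenvalues lowers the exponent $1/4$ for the whole class. For slower pilots, the kernel permits an improvement from $\delta^2$ toward $\delta^3$, and Theorem 1 gives its exact size. These are worst-case statements, and a particular model may allow better rates. We do not address the cost of computing (3), which is generally a nonconvex problem.

## Appendix: Proofs

Unless stated otherwise, $C$ depends only on $L$.

### A.1 Basic bounds

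If $\|f\|_\infty\le L$, then $e^{-2L}\le p_f\le e^{2L}$. Hence
$$e^{-2L}\operatorname{sd}(g)^2\le\operatorname{Var}_{P_f}(g)\le e^{2L}\operatorname{sd}(g)^2. \tag{5}$$

Along a segment $x+sv$ in $\mathcal X$, with primes denoting derivatives in $s$,
$$p'=pm',\qquad p''=p(m''+m'^2),\qquad p'''=p(m'''+3m'm''+m'^3).$$
Assumption 2 gives $\|m'\|_\infty\le2L\|v\|$. Assumption 1 bounds the standard deviations of $m''$ and $m'''$, and the identities $\mu p''=\mu p'''=0$ then bound their means. Consequently,
$$\|p''\|_2\le C\|v\|^2,\qquad\|p'''\|_2\le C\|v\|^3. \tag{6}$$

**Lemma 3.** *If $f$ and $f+g$ are bounded by $L$ in absolute value, then*
$$\|p_{f+g}-p_f\|_2\le e^{2L}\operatorname{sd}(g),\qquad \operatorname{TV}(P^n_{f+g},P^n_f)\le e^{3L}\sqrt n\operatorname{sd}(g), \tag{7}$$
$$\operatorname{sd}(g)\le e^{4L}\big\{|(P_{f+g}-P_f)\Phi_N|+\operatorname{dist}(g,V_N)\big\}. \tag{8}$$

*Proof.* Integrating $\partial_sp_{f+sg}=p_{f+sg}(g-P_{f+sg}g)$ and using (5) gives the first bound. The Kullback–Leibler divergence is at most the chi-square divergence, which is therefore at most $e^{6L}\operatorname{sd}(g)^2$. Pinsker's inequality gives the second bound.

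Next, write $g=a_0+\langle a,\Phi_N\rangle+r$ with $r\perp V_N$, so that $|a|\le\operatorname{sd}(g)$. Then
$$e^{-2L}\operatorname{sd}(g)^2\le\int_0^1\operatorname{Var}_{P_{f+sg}}(g)\,ds=(P_{f+g}-P_f)g\le\operatorname{sd}(g)\big\{|(P_{f+g}-P_f)\Phi_N|+e^{2L}\|r\|_2\big\}.$$
This proves (8). ∎

**Lemma 4.** *Suppose that Assumption 1 holds and $\operatorname{dist}(F(x)-F(x'),V_N)\le\tau$ for all $x,x'\in\mathcal Y$. Then the estimator (3) satisfies, for $x\in\mathcal Y$,*
$$E_x\operatorname{sd}(F(\hat x)-F(x))\le C\big(\sqrt{(N+1)/n}+\tau\big).$$

*Proof.* By (3), $|(P_{\hat x}-P_x)\Phi_N|\le2|(\mathbb P_n-P_x)\Phi_N|+n^{-1/2}$. By (5), $E_x|(\mathbb P_n-P_x)\Phi_N|^2\le e^{2L}N/n$. Apply (8). ∎

We also use the standard testing bound. Suppose that two finitely supported priors put $\theta=\theta_*+s$ and $\theta=\theta_*-s$, respectively, and that their mixtures are within $1/2$ in total variation. Testing by the sign of $\check\theta-\theta_*$ shows that, for any estimator $\check\theta$, some support point $x$ satisfies
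$$P_x^n(|\check\theta-\theta|\ge s)\ge1/4. \tag{9}$$

### A.2 Proof of Proposition 1

By conditioning, it suffices to treat an arbitrary deterministic sequence with $v=x_0-\tilde x$ and $\|v\|=o(n^{-1/4})$.

Define $T_x=\sqrt{p_x}A_x$ as an operator into $L_2(\mu)$. The derivative of $T_xv_1$ in the direction $v_2$ is
$$\sqrt{p_x}\,\big\{\tfrac12(A_xv_1)(A_xv_2)+D^2m[v_1,v_2]\big\}.$$
As in Section A.1, its norm is at most $C\|v_1\|\|v_2\|$. Hence $\|T_{\tilde x}-T_{x_0}\|=o(n^{-1/4})$.

The function $u_n=\sqrt{p_{\tilde x}}\,\psi_n$ minimizes $\|u\|_2^2+\sqrt n\|T_{\tilde x}^*u-\mathbf e\|^2$. Comparison with $u_0=\sqrt{p_{x_0}}\,\psi_{x_0}$ gives
$$\|u_n\|_2^2+\sqrt n\|T_{\tilde x}^*u_n-\mathbf e\|^2\le\|u_0\|_2^2+o(1).$$
Every weak limit point of $u_n$ therefore solves $T_{x_0}^*u=\mathbf e$ and has norm at most $\|u_0\|_2$, so it equals $u_0$. The norm bound makes the convergence strong. Thus $\|\psi_n-\psi_{x_0}\|_2\to0$, and $(\mathbb P_n-P_{x_0})(\psi_n-\psi_{x_0})=o_P(n^{-1/2})$.

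Finally, $P_{\tilde x}\psi_n=0$ and $\|T_{\tilde x}^*u_n-\mathbf e\|=O(n^{-1/4})$. By (6),
$$\tilde\theta-\theta_0+P_{x_0}\psi_n=\langle T_{\tilde x}^*u_n-\mathbf e,v\rangle+O(\|v\|^2)=o(n^{-1/2}).\qquad∎$$

### A.3 Proof of Lemma 1

Let $v=x-x'$ and $\bar x=(x+x')/2\in\mathcal X$. Expand $p_x$ and $p_{x'}$ about $\bar x$ and subtract. The second-order terms cancel, so (6) gives
$$\|p_x-p_{x'}-p_{\bar x}A_{\bar x}v\|_2\le C\|v\|^3.$$
Assumption 3 at $\bar x$ gives
$$|\theta-\theta'|^2\le L\,P_{\bar x}(A_{\bar x}v)^2\le Le^{2L}\|p_{\bar x}A_{\bar x}v\|_2^2.$$
The triangle inequality completes the proof. ∎

### A.4 Proof of Lemma 2

Let $G_1,\dots,G_N$ be independent $2d\times2d$ matrices with independent standard normal entries, and set
$$Q_i(y,v)=\frac{y^TG_iv+v^TG_iy}{2\sqrt N}.$$

**Step 1: inequality (4).** For fixed unit vectors $y$ and $v$, the variable $|Q(y,v)|^2$ has the law of $\frac12(1+\langle y,v\rangle^2)\chi_N^2/N$. Each of the events $\chi^2_N\le N-2\sqrt{Ns}$ and $\chi^2_N\ge N+2\sqrt{Ns}+2s$ has probability at most $e^{-s}$ (Laurent and Massart (2000), Lemma 1). Taking $s=N/16$ shows that $1/2\le|Q(y,v)|\le2$ except with probability $2e^{-N/16}$.

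The unit sphere has a $1/24$-net with at most $49^{2d}$ points. The last bounds hold for all pairs of net points except with probability
$$2\cdot49^{4d}e^{-300d/16}<0.1.$$
On this event the bilinear norm satisfies $\|Q\|\le2+\|Q\|/12$, so $\|Q\|\le3$. All unit $y,v$ then satisfy $|Q(y,v)|\ge1/2-3/12$. This is (4).

**Step 2: truncation.** Put $\nu=P_f$, $\kappa=e^8$ and $S=\sqrt n(\mathbb P_n-\nu)\phi$. Write $\nu_a=P_{f+\langle a,\phi\rangle}$. For $|a|\le3t$, (5) bounds the operator norm of the covariance of $\phi$ under $\nu_a$ by $\kappa$. This covariance is the derivative of $a\mapsto\nu_a\phi$, so $|\nu_a\phi-\nu\phi|\le3\kappa t$. If $c_0\le1/(9\kappa)$, then
$$E_{\nu_a}|S|^2\le\kappa N+9\kappa^2nt^2\le2\kappa N.$$
The event $\mathcal E=\{|S|^2\le200\kappa N\}$ therefore has $\nu_a^n$-probability at least $0.99$ for all $|a|\le3t$.

**Step 3: the priors.** Let $\Sigma_+=\{\pm d^{-1/2}\}^d\times\{0\}$ and $\Sigma_-=\{0\}\times\{\pm d^{-1/2}\}^d$. With $\Lambda(a)=\log\nu e^{\langle a,\phi-\nu\phi\rangle}$,
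$$\frac{d\nu_a^n}{d\nu^n}=\exp\{\sqrt n\langle a,S\rangle-n\Lambda(a)\}.$$
On $\Sigma_\pm$, choose $\pi_\pm(y)\propto\exp\{n\Lambda(tQ(y,y))\}$. These weights cancel the normalizing constants. The density of $\bar P_\pm$ with respect to $\nu^n$ is thus proportional to
$$W_\pm(S)=2^{-d}\sum_{y\in\Sigma_\pm}\exp\{\sqrt n\,t\langle Q(y,y),S\rangle\}.$$

**Step 4: second moment.** Fix a sample in $\mathcal E$ and put $\sigma^2=nt^2|S|^2/N$, so that $\sigma^2\le60000\,\kappa c_0d$. As functions of $G$, the exponents in $W_\pm$ are centered Gaussian variables with covariance $\sigma^2\langle y,y'\rangle^2$. Hence $E_GW_\pm=W_0:=e^{\sigma^2/2}$ for both signs.

Let $y,y'$ be independent and uniform on $\Sigma_\pm$, and let $g$ be an independent standard normal variable. Since $\cosh s\le e^{s^2/2}$,
$$\frac{E_GW_\pm^2}{W_0^2}=Ee^{\sigma^2\langle y,y'\rangle^2}=Ee^{\sqrt2\sigma g\langle y,y'\rangle}\le Ee^{\sigma^2g^2/d}=\Big(1-\frac{2\sigma^2}d\Big)^{-1/2}.$$
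Choose $c_0$ so small that this is at most $1+10^{-6}$. Then $E_G|W_\pm-W_0|\le10^{-3}W_0$ on $\mathcal E$. By Fubini's theorem and Markov's inequality, with probability at least $0.8$ both signs satisfy
$$\int_{\mathcal E}|W_\pm-W_0|\,d\nu^n\le0.01\int_{\mathcal E}W_0\,d\nu^n. \tag{10}$$

Fix $G$ for which (4) and (10) hold. By (10), each conditional law $\bar P_\pm(\cdot\mid\mathcal E)$ is within $0.01$ in total variation of the probability measure proportional to $1_{\mathcal E}W_0\,d\nu^n$. By (4) and Step 2, $\bar P_\pm$ is within $0.01$ of $\bar P_\pm(\cdot\mid\mathcal E)$. Hence $\operatorname{TV}(\bar P_+,\bar P_-)\le0.04$. ∎

### A.5 Proof of Theorem 1

**Upper bound.** The estimator $\tilde\theta+\mathbb P_n\psi_{\tilde x}$ has variance at most $C/n$. Its bias is
$$\int\psi_{\tilde x}\{p_x-p_{\tilde x}-p_{\tilde x}A_{\tilde x}(x-\tilde x)\}\,d\mu,$$
which is at most $C\delta^2$ in absolute value by (6). Its risk is therefore at most $C(n^{-1/2}+\delta^2)$.

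Now use (3), with $\mathcal Y$ the $\delta$-ball about $\tilde x$ in $\mathcal X$ and with $N$ attaining (2). Integrating (1) and Assumption 2 along segments shows that Lemma 4 applies with $\tau=2L\delta\sqrt{\lambda_{N+1}}$. Since $\|\hat x-x\|\le2\delta$, Lemma 1 and (7) bound the risk by $C(n^{-1/2}+\varepsilon_n(\delta)+\delta^3)$. The better of the two estimators attains the stated bound.

**Lower bound.** We give one model for each term, always with $\tilde x=0$.

*The term $n^{-1/2}$.* Take $F=\theta h_1$ with $|\theta|\le1$ and no nuisance parameter. Then $I\ge e^{-2}\lambda_1$. Apply (7) and (9) at $\theta=\pm e^{-3}n^{-1/2}/4$.

*The term $\delta^3$.* On $[-1,1]^2$, take
$$F(\theta,y)=(\theta-y^3)h_1+y^2h_2.$$
Here $\|F\|_\infty\le3$, and Assumptions 1 and 2 hold with constant $8$. Also,
$$\operatorname{sd}(DFv)^2=\lambda_1(v_\theta-3y^2v_y)^2+\lambda_2(2yv_y)^2\ge\lambda_2v_\theta^2/4,$$
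because $|3y^2v_y|\le\frac32|2yv_y|$. Thus $I\ge e^{-6}\lambda_2/4>\lambda_2/2000$. The points $\pm(\delta^3/8,\delta/2)$ lie in the pilot ball and give the same law. By (9), the risk is at least $\delta^3/32$.

*The middle term.* Let $u=\min\{\delta^2,\varepsilon_n(\delta)\}$. If $nu^2<600$, the first model suffices. Otherwise put $d=\lfloor nu^2/600\rfloor$ and $N=300d$, so that $nu^2/4\le N\le nu^2/2$. Then (2) gives $\delta^2\lambda_{N+1}\ge u^2/2$. With $\phi=(\varphi_2,\dots,\varphi_{N+1})$, it follows that
$$\|\langle a,\phi\rangle\|_k\le\sqrt2\,\delta|a|/u. \tag{11}$$
Set
$$\gamma=\min\{1/10,\sqrt{c_0}\},\qquad w=\gamma u/\delta^2\le\gamma,\qquad t=\gamma u/4.$$
The hypotheses of Lemma 2 hold with $f=0$. With the resulting $Q$, define
$$F(\theta,y)=\{\theta-wq(y)\}h_1+w\langle Q(y,y),\phi\rangle,\qquad|\theta|\le1,\quad|y|\le\delta.$$
By (4) and (11),
$$\|F\|_\infty\le1+\gamma+3\sqrt2\gamma\le2,\qquad\|DFv\|_k\le|v_\theta|+(2+6\sqrt2)\gamma|v_y|.$$
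The second derivative satisfies Assumption 1 with constant $8w\le1$, and the third derivative vanishes. Moreover,
$$\operatorname{sd}(DFv)^2=\lambda_1\{v_\theta-wDq(y)v_y\}^2+|2wQ(y,v_y)|^2.$$
By (4), $|wDq(y)v_y|\le4|2wQ(y,v_y)|$. The Cauchy–Schwarz inequality and (5) give $I\ge e^{-4}\lambda_1/17>\lambda_2/2000$. The model thus belongs to $\mathcal C(L)$.

Draw $\zeta$ from $\pi_\pm$ and take $x=(\pm t,\delta\zeta/2)$. Then $\|x\|\le\delta$ and $F(x)=t\langle Q(\zeta,\zeta),\phi\rangle$. Lemma 2 and (9) bound the risk below by $t/4=\gamma u/16$.

Finally, add $b\sum_iy_ih_{j(i)}$ to each of the last two models, where the $j(i)$ are distinct unused indices and $b>0$. This makes the model identifiable and does not decrease $\operatorname{sd}(DFv)$. For sufficiently small $b$, the model remains in $\mathcal C(L)$, and (7) keeps the total variation distance below $1/2$. ∎

### A.6 Proof of Theorem 2

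The case $1/6<c<1/4$ follows from $c=1/4$. We treat the *cubic case* $c\le1/6$ and the *quadratic case* $c=1/4$ together. In this proof $C$ may depend on $\lambda_1$ and $\lambda_2$.

**Step 1: blocks and scales.** Write $\eta=(y_1,y_2,\dots)$ with $y_j\in\mathbb R^{D_j}$. In the cubic case let $D_j=N_j=1$. In the quadratic case let $D_j=2\cdot16^j$ and $N_j=300\cdot16^j$.

Divide $\varphi_2,\varphi_3,\dots$ into consecutive vectors $\phi_1,\phi_1',\phi_2,\phi_2',\dots$ of lengths $N_1,D_1,N_2,D_2,\dots$. Let $M_j$ be the last index in $\phi'_j$, and put $w_j=2^{-j}\sqrt{\lambda_{M_j}}/6$. Define the following objects.

| | Cubic case | Quadratic case |
|---|---|---|
| $q_j(y)$ | $2^{-j}w_jy^3/4$ | $2^{-j}w_jq(y)/4$ |
| $Q_j(y,v)$ | $yv$ | a map satisfying (4), chosen in Step 3 |
| $K_j$ | $(4^j/w_j)^{1/3}$ | $(c_0N_j)^{1/4}w_j^{-1/2}$ |

Put $H_j=1+\sum_{i\le j}iK_i$. For integers $1=n_0<n_1<\cdots$, set
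$$\rho_j=K_jn_j^{-c},\qquad b_j=\frac1{j\rho_j\sqrt{n_j}}.$$
Choose the $n_j$ successively so large that
$$\rho_j\le2^{-j}n_{j-1}^{-1/2},\qquad b_j\le w_j,\qquad\omega_n\ge M_{j+1}H_{j+1}^3\ \text{ for all }n>n_j. \tag{12}$$
This is possible because $0<c<1/2$ and because $M_{j+1}$ and $H_{j+1}$ do not depend on the sample sizes.

**Step 2: the model.** Let $\mathcal X=\{|\theta|\le1,\ |y_j|\le\rho_j\text{ for all }j\}$. This set is convex and compact. Define
$$F(x)=\Big\{\theta-\sum_jq_j(y_j)\Big\}h_1+\sum_j\big\{w_j\langle Q_j(y_j,y_j),\phi_j\rangle+b_j\langle y_j,\phi_j'\rangle\big\}.$$
As multilinear maps into $\mathcal H_k$, the three terms of block $j$ have norms at most $4^{-j}/24$, $2^{-j}/2$ and $2^{-j}/6$. Hence $F$ is a continuous polynomial, $\|F\|_\infty\le2$ on $\mathcal X$, and Assumptions 1 and 2 hold with constant $3$.

In both cases, for $|y|\le1$,
$$|Dq_j(y)v|\le2^{-j}|2w_jQ_j(y,v)|. \tag{13}$$
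Also,
$$\operatorname{sd}(DFv)^2=\lambda_1\Big\{v_\theta-\sum_jDq_j(y_j)v_j\Big\}^2+\sum_j\big\{|2w_jQ_j(y_j,v_j)|^2+b_j^2|v_j|^2\big\}.$$
By (13) and the Cauchy–Schwarz inequality, this is at least $\lambda_1v_\theta^2/2$. Thus $I\ge e^{-4}\lambda_1/2$. Since every $b_j$ is positive, $A_x$ is injective. The law determines $F(x)$ up to a constant, hence every $b_jy_j$, and then $\theta$. The model is therefore identifiable.

**Step 3: choice of $Q_j$.** Consider the points of $\mathcal X$ with $|\theta|<1$, rational coordinates and finitely many nonzero blocks. They form a countable dense set $\mathcal D$. Choose a sequence $x^{(j)}\in\mathcal D$ that visits every point of $\mathcal D$ infinitely often, such that all blocks of $x^{(j)}$ with index at least $j$ vanish. Then $F(x^{(j)})$ depends only on $Q_1,\dots,Q_{j-1}$.

In the quadratic case, obtain $Q_j$ and $\pi_{j,\pm}$ inductively from Lemma 2, with
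$$f=F(x^{(j)}),\qquad\phi=\phi_j,\qquad n=n_j,\qquad t=w_j\rho_j^2=\sqrt{c_0N_j/n_j}.$$
The supremum norm condition holds because $2+3w_j\rho_j^2/\sqrt{\lambda_{M_j}}\le4$. In the cubic case, let $\pi_{j,\pm}$ be the point mass at $\pm1$.

**Step 4: proof of (c).** On the support of $\pi_{j,\pm}$ we have $q_j(\rho_j\zeta)=\pm s_j$. By the choice of $K_j$, the number $s_j$ is a fixed positive multiple of $2^jn_j^{-\alpha}$. Also $s_j\le\rho_j\to0$.

Perturb $x^{(j)}$ by adding $\pm s_j$ to $\theta$ and setting $y_j=\rho_j\zeta$, where $\zeta\sim\pi_{j,\pm}$. The natural parameter becomes
$$F(x^{(j)})+w_j\rho_j^2\langle Q_j(\zeta,\zeta),\phi_j\rangle+b_j\rho_j\langle\zeta,\phi_j'\rangle.$$
Without the last term, the two mixtures for $n_j$ observations are within $1/20$ in total variation; in the cubic case they coincide. The last term has standard deviation $1/(j\sqrt{n_j})$, so by (7) it changes the distance by $O(1/j)$. Thus (9) applies for large $j$.

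Given $\check\theta_n$ and an integer $R$, let
$$\mathcal X_R=\{x\in\mathcal X:\ P_x^n(n^\alpha|\check\theta_n-\theta|>R)\le1/5\text{ for all }n\}.$$
This set is closed by Fatou's lemma. Suppose that it contains a nonempty relatively open set $U$. Pick a point of $\mathcal D\cap U$. It equals $x^{(j)}$ for arbitrarily large $j$. For sufficiently large such $j$, all the perturbed points lie in $U$ and $n_j^\alpha s_j>R$. This contradicts (9).

Each $\mathcal X_R$ is therefore nowhere dense. Every point of tightness lies in $\bigcup_R\mathcal X_R$, which proves (c).

**Step 5: proof of (b).** For $n>n_1$, choose $J$ with $n_{J-1}<n\le n_J$. By (12), $\sum_{j>J}\rho_j\le n^{-1/2}$. Use (3) with $\mathcal Y=\mathcal X$ and $N=M_J$, and put $\Delta=\operatorname{sd}(F(\hat x)-F(x))\le4$. Lemma 4 applies with $\tau=2n^{-1/2}$ and gives
$$E_x\Delta\le C\sqrt{M_J/n}.$$
The coefficients of $\phi_j'$ show that $b_j|\hat y_j-y_j|\le\Delta$. Since also $|\hat y_j-y_j|\le2\rho_j$,
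$$|\hat y_j-y_j|\le2j\rho_j\min\{1,\sqrt{n_j}\Delta\}\le2jK_j\Delta^{2c}.$$
The coefficient of $h_1$ gives $|\hat\theta-\theta|\le\Delta/\sqrt{\lambda_1}+\sum_j|\hat y_j-y_j|$. Using the last display for $j\le J$ and the bound $2\rho_j$ for $j>J$, we obtain
$$\|\hat x-x\|\le C(H_J\Delta^{2c}+n^{-1/2}).$$
Lemma 1 and (7) now yield
$$|\hat\theta-\theta|\le C(\Delta+H_J^3\Delta^{6c}+n^{-3/2})\le C(H_J^3\Delta^{2\alpha}+n^{-1/2}).$$
Both $2c$ and $2\alpha$ are at most one, and $M_JH_J^3\le\omega_n$ by (12). Jensen's inequality and (7) give the three bounds in (b).

**Step 6: continuity of $I$.** As an infimum of continuous functions, $I$ is upper semicontinuous. For the other direction, substitute $u=\psi p_x$ in the definition of $\psi_x$. This gives
$$\frac1{I(x)}=\min\Big\{\int\frac{u^2}{p_x}\,d\mu:\ \mu u=0,\ \ \mu\{u\,DF(x)v\}=v_\theta\text{ for all }v\Big\}.$$
Let $u^{[j]}$ collect the coefficients of $u$ along the centered components of $(\phi_j,\phi_j')$. Define $\Gamma_j(y)v=(2w_jQ_j(y,v),\,b_jv)$. Apart from $\mu u=0$, the constraints are
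$$\mu(uh_1)=1,\qquad\Gamma_j(y_j)^Tu^{[j]}=\nabla q_j(y_j)\quad(j\ge1).$$
Each $\Gamma_j(y)$ is injective and continuous in $y$. By (13), the $j$th equation always has a solution of norm at most $2^{-j}$.

Let $u$ be the minimizer at $x$, let $x'\to x$, and fix $J$. Construct a feasible $u'$ at $x'$ as follows. For $j\le J$, replace $u^{[j]}$ by the nearest solution of the new equation; this solution tends to $u^{[j]}$. For $j>J$, replace it by a solution of norm at most $2^{-j}$. Then
$$\limsup_{x'\to x}\|u'-u\|_2^2\le2\sum_{j>J}\big(|u^{[j]}|^2+4^{-j}\big),$$
which tends to zero as $J\to\infty$. Since $p_{x'}\to p_x$ uniformly, $\limsup_{x'\to x}1/I(x')\le1/I(x)$. Hence $I$ is continuous, which completes (a). ∎

## References

Aizenman, M., Lebowitz, J. L. and Ruelle, D. (1987) Some rigorous results on the Sherrington–Kirkpatrick spin glass model, *Communications in Mathematical Physics*, **112**, 3–20.

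Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2023) The fundamental limits of structure-agnostic functional estimation, arXiv:2305.04116.

Bass, H., Connell, E. H. and Wright, D. (1982) The Jacobian conjecture: reduction of degree and formal expansion of the inverse, *Bulletin of the American Mathematical Society*, **7**, 287–330.

Birgé, L. and Massart, P. (1995) Estimation of integral functionals of a density, *The Annals of Statistics*, **23**, 11–29.

Candès, E. J. and Plan, Y. (2011) Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements, *IEEE Transactions on Information Theory*, **57**, 2342–2359.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018) Double/debiased machine learning for treatment and structural parameters, *The Econometrics Journal*, **21**, C1–C68.

Graham, E. and Rotnitzky, A. (2026) On local inference for functionals of ill-posed inverse problems, arXiv:2610.19350.

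Gu, Y. (2026) Optimal use of a black-box learner in semiparametric estimation, arXiv:2607.21541.

Gu, Y., Yin, Q., Cai, T. and Fan, J. (2026) Optimally taming biases in black-box models for efficient semiparametric estimation, arXiv:2606.06368.

Hirshberg, D. A. and Wager, S. (2021) Augmented minimax linear estimation, *The Annals of Statistics*, **49**, 3206–3227.

Imaizumi, M. (n.d.) Semiparametric efficient estimation by reproducing kernel Hilbert space, University of Tokyo.

Koltchinskii, V. and Zhilova, M. (2021) Efficient estimation of smooth functionals in Gaussian shift models, *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, **57**, 351–386.

Laurent, B. and Massart, P. (2000) Adaptive estimation of a quadratic functional by model selection, *The Annals of Statistics*, **28**, 1302–1338.

Mackey, L., Syrgkanis, V. and Zadik, I. (2018) Orthogonal machine learning: power and limitations, in *Proceedings of the 35th International Conference on Machine Learning*.

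Mondelli, M. and Montanari, A. (2019) Fundamental limits of weak recovery with applications to phase retrieval, *Foundations of Computational Mathematics*, **19**, 703–773.

Nemirovski, A. (2000) Topics in non-parametric statistics, in *Lecture Notes in Mathematics*, vol. 1738, Springer.

Ritov, Y. and Bickel, P. J. (1990) Achieving information bounds in non and semiparametric models, *The Annals of Statistics*, **18**, 925–938.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008) Higher order influence functions and minimax estimation of nonlinear functionals, arXiv:0805.3040.

van der Vaart, A. W. (2000) *Asymptotic Statistics*, Cambridge University Press.

Wang, S. S.-S. (1980) A Jacobian criterion for separability, *Journal of Algebra*, **65**, 453–494.

Widom, H. (1964) Asymptotic behavior of the eigenvalues of certain integral equations. II, *Archive for Rational Mechanics and Analysis*, **17**, 215–229.

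Yang, K. and Wu, Y. (2026) Exact global minimax risk near nonidentification, arXiv:2610.32546.
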